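\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\dep}{dep}

\begin{document}

\title{Optimal Speed Ratios for Encapsulating One Moving Target by a Minimalist Swarm with Room to Maneuver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a target may move if $n$ robots with no memory, communication or localization are to encapsulate it safely. We treat one target that perceives only nearby robots, in a convex environment that is large in proportion to $n$. The robots start apart and carry three or more noiseless intensity sensors. The known guarantees need a target-to-robot speed ratio $\lambda$ below $\pi/2$ for a random target that escapes from robots, below $1$ for an escaping target that cruises in an unknown pattern, and of order $1/n$ for a random target that ignores the robots. We show that both kinds of escaping target need no bound on $\lambda$, provided the escape radius is below the encapsulation radius, the ring meets an explicit size condition, and the target keeps a distance of order $n$ from the boundary. For a target that does not avoid the robots, even an adversarial one, every $\lambda<1$ is admissible. This needs short steps and a ring of width $C/(1-\lambda)$, both independent of $n$. If $\lambda>1$ and at least two robots are required, no control law is safe against such a target in general. Under our laws, safety holds on every run and encapsulation occurs with probability one.
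\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{minimalist} robot acts only on its present sensor readings. It stores nothing and sends no messages, and each of its sensors reports a sum of intensities from which individual neighbors cannot in general be located. Such models describe machines that are too small for positioning and radio, or that work where neither is available.

In this paper we study encapsulation, in which a prescribed number of these robots must enter a ring around a moving target while respecting all safety distances. We ask how large the ratio $\lambda$ of target speed to robot speed can be.

\medskip\noindent\textbf{Related Work:}
Sinhmar and Kress-Gazit posed the task for static targets \cite{static} and then for moving targets \cite{source}, which is the work closest to ours. For $p$ evenly spaced sensors put $c_p=\sin(2\pi/p)/(2\pi/p)<1$. Lemmas V.4--V.6 of \cite{source} require, in turn:
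\begin{itemize}
\item $\lambda\le\frac\pi2c_p$, at best, for a random escaping target;
\item $\lambda\le(n-\tilde n_0+1)^{-1}$ for a random target that ignores the robots, where $\tilde n_0$ is the capacity of the innermost orbit;
\item a cruising ratio below $c_p$ for an escaping target with an unknown pattern.
\end{itemize}
Their later paper \cite{multi} allows overlapping signals and obstacles, but its targets are static. We know of no improvement of the three bounds.

Other guarantees use relative positions. They cover collision-free encirclement \cite{franchi}, simultaneous capture \cite{kcapture}, capture of a faster evader \cite{fang}, and capture of a slower evader that starts and stays encircled \cite{patra}. On graphs, randomized hunters catch an evader with local visibility \cite{isler}. We borrow from that literature the idea of guessing where the evader will be.

Several of our tools are also known. Turning at a constant rate while modulating forward speed comes from extremum seeking \cite{zhang,durr}, and a circular average of function values is a standard gradient estimator \cite{flaxman}. Repulsive potentials go back to \cite{khatib}. Ruling out jams by an expanding motion is familiar for hard disks \cite{bbk}. Oblivious robots have stored state in their geometry before \cite{turing}. The proofs below do not rely on results from these papers.

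\medskip\noindent\textbf{Contributions:}
We assume one locally perceiving target, a dispersed start, a large convex environment, and any placement of $p\ge3$ noiseless sensors (Assumptions~\ref{as:sense}--\ref{as:know}). We prove that (i) a random escaping target is encapsulated at every speed ratio, if it stays far from the boundary and the ring has room outside its escape radius; (ii) with a wider ring, the same holds for an arbitrary motion pattern; (iii) a target that may even try to hit the robots is safely encapsulated at every $\lambda<1$, with a ring width and step bound independent of $n$; and (iv) the threshold $1$ in (iii) is optimal when two or more robots are required. Some of our hypotheses are stronger than those of \cite{source}, and Section~\ref{sec:compare} lists them.

\section{Definitions}
We use the model of \cite{source} with shorter notation, and write $e(\gamma)=(\cos\gamma,\sin\gamma)$.

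\medskip\noindent\textbf{Environment:}
The set $E\subset\mathbb R^2$ is compact and convex, with diameter $L$. The \emph{depth} $\dep(x)$ of $x\in E$ is its distance to $\partial E$. Depth is concave and $1$-Lipschitz.

\medskip\noindent\textbf{Robot:}
Robot $i\in\{1,\dots,n\}$ is a disk with center $x_i$ and radius $r_r$. At each time step it turns and then moves forward by a distance in $[0,\delta]$. Both choices depend only on its current readings and a fresh fair coin $\xi\in\{0,1\}$. Its $p$ sensors lie at distinct points of its rim, at angles $\phi^1,\dots,\phi^p$ from its heading.

\medskip\noindent\textbf{Signal Sources:}
The target's center, the other robots' centers and $\partial E$ emit signals of types $g$, $r$ and $e$. A source of type $s$ at distance $u$ contributes $B_s(u)\ge0$, which vanishes for $u\ge\beta_s$. A sensor reports the sum for each type; for $\partial E$ this is an integral in arc length. We write $z_r,z_e$ for the readings of sensor~1. The interaction ranges, measured from a robot's center, are
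\[
b=b_r=\beta_r+r_r,\qquad b_e=\beta_e+r_r .
\]

\section{Problem Formulation}
The target has center $g$, and $r_i=|x_i-g|$. It moves simultaneously with the robots, by at most $d=\lambda\delta$ per step, and stays in $E_g=\{x\in E:\dep(x)\ge D_g\}$.

Given an escape radius $\rho$ and a length $d_{\rm esc}\in(0,d]$, an \emph{escape step} is a vector $\Delta g$ of length $d_{\rm esc}$ such that $g+\Delta g\in E_g$ and
\[
\Delta g\cdot(g-x_i)\ge0\quad\text{whenever } r_i\le\rho .
\]
This is the range of escape headings analyzed in \cite{source}. An \emph{escaping} target takes an escape step of its choice whenever some $r_i\le\rho$. If none exists, it is \emph{cornered}, and we adopt the convention that it stays put. When all $r_i>\rho$, it \emph{cruises}.

\medskip\noindent\textbf{Target Motion Models:}
\begin{enumerate}
\item The steps are independent, with uniform direction and uniform length in $[0,d]$. A step that would leave $E_g$ is cancelled.
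\item The target is escaping and cruises as in model 1.
\item The target is escaping and cruises in any manner.
\item The target takes arbitrary steps of length at most $d$.
\end{enumerate}
Models 1--3 make those of \cite{source} precise. Model 4 contains all three.

\medskip\noindent\textbf{Target Encapsulation:}
Given safety distances $a=a_r$, $a_e$ and $R_0$, a state is \emph{safe} if $|x_i-x_j|\ge a$, $\dep(x_i)\ge a_e$ and $r_i\ge R_0$ for all $i\ne j$. The run ends at the first time $T_{\rm enc}$ at which at least $n_g$ robots lie in the ring $R_0<r_i\le R$. Here $n_g\le n$.

\medskip\noindent\textbf{Problem statement:}
A control law \emph{solves the task} if every run is safe at all time steps up to and including $T_{\rm enc}$, and $\Pr(T_{\rm enc}>t)$ decays exponentially in $t$. In particular, $T_{\rm enc}$ is then almost surely finite and has finite mean. The gains of the law may depend on the problem data, including $n$ and $E$. We assume the following throughout.

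\begin{assum}\label{as:sense}
There are $p\ge3$ noiseless sensors. Each $B_s$ is known and strictly decreasing on $(0,\beta_s)$. Also $r_r<a<b$, $r_r<a_e<b_e$, $r_r<R_0$ and $\beta_g>R+r_r$.
\end{assum}
\begin{assum}\label{as:start}
Initially $|x_i-x_j|\ge b$, $\dep(x_i)\ge b_e$ and $r_i>R$ for all $i\neq j$.
\end{assum}
\begin{assum}\label{as:room}
We have $D_g\ge R+a_e$, and some point $o\in E$ has depth at least
\[
D=b_e+2R+18nb .
\]
\end{assum}
\begin{assum}\label{as:know}
The target may have memory and private randomness, and may know the control law and the initial state. During the run it observes only the robots within distance $\rho$ (models 2 and 3) or $R$ (model 4).
\end{assum}

For models 2 and 3 we also require
\begin{equation}\label{eq:escape}
R_0+d<\rho<R,\qquad D_g\ge D .
\end{equation}
The first inequality is the strict form of a condition in \cite[Lemma V.2]{source}. Since \eqref{eq:escape} does not involve $\delta$, it does not restrict $\lambda$.

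\section{Approach}
A robot has two behaviors. A \emph{searcher} spins and descends a common potential under weak noise. An \emph{escort} follows the target and spends a small fraction of its steps separating from other escorts.

If $r_i\le R$, every sensor receives the target's signal, and inverting $B_g$ gives the distances from $g$ to three non-collinear points. If some sensor receives nothing, then $r_i>R$. So a robot can test whether $r_i\le R$, and in that case it can compute $g$ in its own frame. It never locates another robot.

\subsection{Forces from Summed Readings}
For $s\in\{r,e\}$ and $u>r_r$ define
\begin{align*}
S(u,\alpha)&=\sqrt{u^2+r_r^2-2ur_r\cos\alpha},\\
f_s(u)&=\frac1{2\pi}\int_0^{2\pi}B_s(S(u,\alpha))\cos\alpha\,d\alpha,
\end{align*}
and $W_s(u)=\int_u^\infty f_s$. A monotone function has countably many jumps, so $f_s$ is continuous by dominated convergence. Pairing $\alpha$ with $\pi-\alpha$ shows that $f_s>0$ on $(r_r,b_s)$. It vanishes on $[b_s,\infty)$.

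For a prime $M\ge5$, let $\omega_M\not\equiv0$ be a multiple of $2\pi/M$ within $2\pi/M$ of $\phi^1+\pi$, modulo $2\pi$. Turning by $\omega_M$ points the robot almost directly away from where sensor~1 was. Repeating this turn visits $M$ equally spaced headings.

\begin{lemma}\label{lem:avg}
For every $\eta>0$ and every sufficiently large prime $M$ there is $\zeta>0$ with the following property. Let $|x-y|=u\ge a_s$. For $j=1,\dots,M$, let $z_j$ be the contribution to sensor~1 of a type-$s$ point source within $\zeta$ of $y$, when the robot is within $\zeta$ of $x$ with heading within $\zeta$ of $\gamma+j\omega_M$. Let $e_j$ be within $\zeta$ of $e(\gamma+(j+1)\omega_M)$. Then
\[
\Big|\frac1M\sum_jz_je_j-f_s(u)\frac{x-y}{u}\Big|\le\eta .
\]
\end{lemma}
\begin{proof}
The nominal sensor directions make equally spaced angles $\alpha_j$ with $y-x$. The reading $z_j$ lies between the two values $B_s(S(u,\alpha_j)\pm(2+r_r)\zeta)$. As functions of $\alpha$, these are uniformly bounded and monotone on each half circle. Hence their $M$-point averages are within $O(1/M)$ of their circular means. The difference of the two means is continuous in $(u,\zeta)$, and vanishes for $\zeta=0$ and for large $u$. So it tends to $0$ uniformly as $\zeta\to0$.

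At a cost of $O(1/M)+o(1)$ we may therefore replace $z_j$ by $B_s(S(u,\alpha_j))$, and $e_j$ by the opposite of the nominal sensor direction. What remains is a Riemann sum of a function of uniformly bounded variation. By symmetry, its circular mean is $f_s(u)(x-y)/u$.
\end{proof}

\subsection{Collision Avoidance}
For models 2 and 3, fix $R_1\in(R_0,\rho-d)$. Put $U=\sum_i(R_1-r_i)_+^2$ and $P_i=-\nabla_{x_i}U$, which robot $i$ can compute. Define the potential and the \emph{slack} by
\begin{align*}
\Phi&=\sum_{i<j}W_r(|x_i-x_j|)+\sum_i\int_{\partial E}W_e(|x_i-y|)\,dy+U,\\
\mu&=\min\{|x_i-x_j|-b,\ \dep(x_i)-b_e,\ r_i-R_1\},
\end{align*}
where the minimum runs over all robots and pairs. The safe states form a compact set on which $\Phi$ is $C^1$, and there $\Phi=0$ exactly when $\mu\ge0$. A state is \emph{free} if $\mu>0$.

A \emph{search step} turns by $\omega_M$ to a new heading $\gamma'$ and advances by
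\begin{equation}\label{eq:search}
\kappa\big(z_r+z_e+4(P_i\cdot e(\gamma'))_++\sigma\xi\big),
\end{equation}
where $\kappa,\sigma>0$ are small gains. Readings are bounded on safe states, so \eqref{eq:search} is at most $\delta$ for small $\kappa$.

We call this the \emph{escape setting}. In the \emph{target-free setting} there are at most $n$ robots, and all terms involving $g$ are omitted.

\subsection{Escorting a Target}
For model 4 with $\lambda<1$, put $w=(R-R_0)/4$ and
\[
\chi(r)=\max\{-1,\min\{1,(R_0+2w-r)/w\}\}.
\]
The field $G(y)=\chi(|y|)\,y/|y|$ points toward the middle of the ring. An escort must follow $G$ at nearly full speed, yet it must also spin in order to use Lemma~\ref{lem:avg}. Alternating between the two requires a clock. The robot reads this clock from the angle $\psi$ of its heading relative to the direction of the target.

Let $m$ be a prime and set
\[
q=\Big\lceil\frac8{1-\lambda}\Big\rceil,\quad \nu=1-\frac1q,\quad N=qm,\quad Q=N-m .
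\]
The clock has slots $1,\dots,N$, encoded by angles. A \emph{drive} slot $j\le Q$ has the inward code $(j-1)\vartheta$ and the outward code $\pi+(j-1)\vartheta$. A \emph{probe} slot $Q+j$ has the code $\psi_*+j\omega_m$. We choose $\psi_*$ so that no probe code is $0$ or $\pi$. Then all codes are distinct for small $\vartheta>0$.

\subsection{Local Control Law}
\noindent\textbf{Algorithm 1} (escaping targets). Always take the search step \eqref{eq:search}.

\medskip\noindent\textbf{Algorithm 2} (arbitrary targets).
\begin{enumerate}
\item If $r_i>R$, take the search step with $P_i=0$.
\item If $R-2b<r_i\le R$, face the target and advance by $\nu\delta$. This counts as slot 1.
\item Otherwise find the code nearest to $\psi$, and let $j$ be the cyclic successor of its slot.
\begin{itemize}
\item If $j\le Q$, turn to the outward code of $j$ when $\chi(r_i)>0$, and to its inward code otherwise. Advance by $\delta|\chi(r_i)|$.
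\item If $j>Q$, turn to the code of $j$. Advance by $\delta z_r/\bar z$, where $\bar z=n_gB_r(a-r_r)$.
\end{itemize}
\end{enumerate}
Neither algorithm keeps a variable from one step to the next.

\section{Convergence Guarantees}
We first show that searchers neither collide nor jam, and that suitable coins steer them. Lemmas~\ref{lem:open}--\ref{lem:release} hold both in the escape setting, under \eqref{eq:escape}, and in the target-free setting.

\begin{lemma}\label{lem:open}
In every state there are vectors $v_i$ with $|v_i|\le L$ such that
\begin{enumerate}
\item $v_i-v_j=x_i-x_j$ whenever $|x_i-x_j|\le6b$;
\item $v_i=x_i-g$ whenever $r_i\le\rho+6b$;
\item $x_i+v_i\in E$ and $\dep(x_i+v_i)\ge b_e+6b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Link robots at distance at most $6b$. Each component has diameter at most $6(n-1)b$. On a component containing a robot with $r_i\le\rho+6b$, put $v_i=x_i-g$. Then $x_i+v_i$ is within $2\rho+12nb$ of $g$. On any other component, choose a member $x_*$ and put $v_i=o+x_i-2x_*$. Then $x_i+v_i$ is within $12nb$ of $o$. Both $g$ and $o$ have depth at least $D$. This gives the third property, and hence $|v_i|\le L$.
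\end{proof}

Consider the \emph{opening motion} $x+\tau v$ for $0\le\tau\le\tau_0=b/(4L)$. The distances in properties 1 and 2 are multiplied by $1+\tau$. All other pair and target distances change by at most $b/2$. Concavity gives
\begin{equation}\label{eq:depth}
\dep(x_i+\tau v_i)\ge(1-\tau)\dep(x_i)+\tau(b_e+6b).
\end{equation}
Thus, for a safe state and $c_0=\min\{a,R_0\}$,
\begin{equation}\label{eq:slack}
\mu(x+\tau v)\ge\min\{\mu(x)+c_0\tau,\ b\}.
\end{equation}

\begin{lemma}\label{lem:route}
Fix $g$, and hold some robots (possibly none) at positions with $r_i\le\rho$. Any two free states in which the other robots have $r_i\ge\rho$ are joined, up to relabeling, by a polygonal path of free states that moves only those robots. If they have $r_i>\rho$ at both ends, they do so throughout. In the target-free setting, any two free states of the same robots are so joined.
\end{lemma}
\begin{proof}
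Starting from each of the two states, apply the opening motion repeatedly to the movable robots. A movable robot near the target moves radially outward, so it approaches no held robot, and the state stays free. After finitely many rounds the movable robots have mutual distances above $5b$, depths above $b_e+5b$, and $r_i>\rho+5b$. It suffices to join two such states. Call the positions in the second one goals.

First, each robot within $2b$ of a goal moves straight to it. This pairing is one-to-one, and mutual distances stay above $b$. The remaining robots and all the goals are now more than $2b$ apart. The closed disks of radius $b$ about them, and the disk of radius $\rho+b$ about $g$, are disjoint and lie in the open convex set $\{\dep>b_e\}$. Removing any of these disks leaves that set connected. So the remaining robots can go to the vacant goals one at a time.
\end{proof}

Divide time into \emph{blocks} of $M$ steps and put $h=\kappa M$. We choose small constants in the order
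\[
\varepsilon,\ \ell,\ \sigma,\ \tau_1,\ \ell_0,\ \eta,\ 1/M,\ \kappa,
\]
each sufficiently small in terms of the data and its predecessors. In the next two lemmas, constants in $O(\cdot)$ depend only on the data.

Take $\varepsilon$ with $b-2\varepsilon>a$, $b_e-2\varepsilon>a_e$, $R_1-2\varepsilon>R_0$ and
\[
R_1+3\varepsilon\le\min\Big\{\rho-d,\ \sqrt{(R_1-2\varepsilon)^2+d_{\rm esc}^2}\Big\}.
\]
If all $r_i\ge R_1-2\varepsilon$, then any cruising or escape step ends at least $R_1+3\varepsilon$ from the present position of every robot. This gives the following \emph{gap property}, however fast the target is:
\begin{quote}
After a step at which the target is not cornered, all $r_i\ge R_1+2\varepsilon$ for as long as every robot stays within $\varepsilon$ of where it was.
\end{quote}
By compactness, take $\ell>0$ such that safe states with $\Phi\le3\ell$ have $\mu\ge-\varepsilon$.

\begin{lemma}\label{lem:safe}
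Let a block of search steps start in a safe state with $\Phi\le3\ell$. Then $\mu\ge-2\varepsilon$ throughout the block. Over the block, $\Phi$ increases by at most $O(h)$, and it does not increase if it starts at $\ell$ or above. In particular, Algorithm 1 is safe on every run, and $\Phi\le2\ell$ at all block starts.
\end{lemma}
\begin{proof}
For small $\kappa$, no robot moves more than $\varepsilon/2$ in a block. A cornered target is at rest, and otherwise the gap property applies. This proves the first claim.

Put $F_i=-\nabla_{x_i}\Phi$. We show that
\begin{equation}\label{eq:nocrit}
F\ne0\quad\text{on safe states with }0<\Phi\le3\ell .
\end{equation}
Take $v$ from Lemma~\ref{lem:open}. Suppose that $y\in\partial E$ has $|x_i-y|<b_e$ and $(x_i-y)\cdot v_i\le0$. Then \eqref{eq:depth} gives
\[
b_e-\varepsilon+6b\tau\le|x_i+\tau v_i-y|\le\sqrt{b_e^2+\tau^2L^2}.
\]
This is false for a fixed small $\tau$ and all small $\varepsilon$. So every boundary point in range contributes positively to $F\cdot v$. A pair at distance $u<b$ contributes $uf_r(u)>0$. A robot with $r_i<R_1$ contributes $2r_i(R_1-r_i)>0$. Hence $F\cdot v>0$, which proves \eqref{eq:nocrit}.

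Let $\bar\xi_i$ be the block average of $\xi e(\gamma')$ for robot $i$, so that $|\bar\xi_i|\le1$. The circular mean of $4(P\cdot e)_+e$ is $P$. Suppose first that the target is absent or cornered throughout the block. Summing and integrating Lemma~\ref{lem:avg} over the sources gives
\begin{equation}\label{eq:block}
\Delta x_i=h\big(F_i+\sigma\bar\xi_i+O(\eta)\big).
\end{equation}
Since $F$ is uniformly continuous,
\begin{equation}\label{eq:descent}
\Delta\Phi\le h\big(-|F|^2+O(\sigma\max_i|\bar\xi_i|)+O(\eta)\big).
\end{equation}

In any other block, \eqref{eq:block} holds with an extra error $O(hP_*)$, where $P_*$ is the largest $|P_i|$ during the block. The gap property gives $P_*\le2\sqrt U+O(h)$, with $U$ taken at the block start. It also shows that the target term of $\Phi$ is zero at the block end. If $U<\sqrt h$, then $P_*=O(h^{1/4})$, and expanding $\Phi-U$ yields \eqref{eq:descent}. If $U\ge\sqrt h$, then $\Delta\Phi\le-\sqrt h+O(h)$, which also implies \eqref{eq:descent} for small $h$.

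By \eqref{eq:nocrit}, $|F|$ is bounded away from zero on the compact set $\{\ell\le\Phi\le3\ell\}$. So the right side of \eqref{eq:descent} is negative there when $\sigma$ and $\eta$ are small. The last claim follows by induction, since initially $\Phi=0$.
\end{proof}

A \emph{coin rule} of length $T$ prescribes all coins for $T$ steps as functions of the history. The actual coins obey it with probability at least $2^{-nT}$. Coin rules are a device of the analysis only. To obtain an exponential tail, it suffices to show that after any history, encapsulation occurs within a bounded time with probability bounded away from zero.

\begin{lemma}\label{lem:release}
There is $\varepsilon_1>0$, independent of $\kappa$, with the following property. From any safe block start with $\Phi\le3\ell$, a coin rule of bounded length reaches $\mu\ge\varepsilon_1$, whatever the target does.
\end{lemma}
\begin{proof}
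Let $\tau_1\le\min\{\tau_0,\varepsilon/(4L)\}$. Choose $\ell_0>0$ such that $\Phi\le\ell_0$ implies $\mu\ge-c_0\tau_1/4$. First set all coins to $0$. By \eqref{eq:nocrit} and \eqref{eq:descent}, for small $\eta$ the potential falls to $\ell_0$ within a bounded number of blocks.

Now take $v$ from Lemma~\ref{lem:open}. Setting $\xi=1$ on an arc of headings of half-width $\alpha$ produces an average of length $(\sin\alpha)/\pi$ along the bisector, up to $O(1/M)$. We can thus arrange $\bar\xi_i=v_i/(4L)+O(1/M)$. Do so for $\lfloor4L\tau_1/(h\sigma)\rfloor$ blocks.

While each robot stays within $2L\tau_1$ of its starting point, the slack is at least $-O(\tau_1)$. Hence $F$ and $P_*$ are $o(1)$ as $\tau_1\to0$, uniformly. By \eqref{eq:block}, each robot deviates from the opening motion by at most
\[
\frac{4L\tau_1}{\sigma}\big(o(1)+O(\eta)\big)+O(h)\le\frac{c_0\tau_1}8 .
\]
In particular, the robots do stay within $2L\tau_1$. If the target was absent or always cornered, \eqref{eq:slack} gives a final slack of at least $\varepsilon_1=c_0\tau_1/2$. Otherwise this bound still holds for pairs and depths, and the gap property gives it for the target distances.
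\end{proof}

\noindent\textbf{Steering:}
In a free state $z_r$, $z_e$ and $P_i$ vanish. A searcher then advances by $\kappa\sigma$ if $\xi=1$, and its center is exactly at rest if $\xi=0$. One nonzero coin per block gives a hop in any chosen one of $M$ equally spaced directions. By hopping toward a slowly advancing reference point, the robots can follow any polygonal path of free states with error $O(\kappa)$.

We use this only for compact families of starting states, independent of $\kappa$, and for goals given by strict inequalities. A path for one state, preceded by a short segment, serves all nearby states. A finite cover therefore gives paths of bounded length whose inequalities hold with a uniform margin. One small $\kappa$ serves them all.

We also fix \emph{parking spots} $y_1,\dots,y_n$ with $\dep(y_j)=b_e+3bj$. They are at least $3b$ apart. Under \eqref{eq:escape} they are more than $R+b$ from $E_g$.

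\medskip
For escaping targets we need one of three ring conditions:
\begin{align}
&R>\rho+b\ \text{ and }\ n_g<n_0:=\frac{\pi}{\arcsin(b/2R)},\tag{R1}\\
&R>b\ \text{ and }\ (n_g-1)\arcsin(b/R)<\pi,\tag{R2}\\
&R\ge\rho+\sqrt2\,bk,\ \text{ where }k=\lceil\sqrt{n_g}\rceil.\tag{R3}
\end{align}
The number $n_0$ is the capacity in \cite[Lemma V.3]{source}. Condition (R2) allows about half of this capacity, however small $R-\rho$ is.

\begin{lemma}\label{lem:form}
Assume \eqref{eq:escape} and one of (R1)--(R3). Fix a placement $Y$ of the $n$ robots that is free in the target-free sense. Under Algorithm 1, from any block start, there is a coin rule of bounded length that ends either in encapsulation or with the robots within $O(\kappa)$ of $Y$, whatever the escaping target does.
\end{lemma}
\begin{proof}
We first claim that any set of fewer than $n_g$ robots with $r_i\le\rho$ can be completed to $n_g$ robots, by adding positions with $\rho<r<R$ that are each more than $b$ from all the others.

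Under (R1), use vertices of a regular $n_g$-gon on a circle of radius just below $R$. Under (R2), add points to such a circle, of radius $R'$, one at a time. Each robot already present excludes an arc of angle at most $2\arcsin(b/R')$, so a point is always available. Under (R3), take $b'$ slightly above $b$. For $j=1,\dots,k$, put $6j$ equally spaced points on the circle of radius $\rho+jb'$. Since $2j\sin(\pi/6j)\ge1$, these $3k(k+1)\ge n_g$ points are suitable.

Now apply Lemma~\ref{lem:release}, and then steer toward $Y$ along a target-free path from Lemma~\ref{lem:route}.

\emph{Case I: the target is never cornered on the way.} The gap property keeps every $P_i$ equal to zero, so the robots reach $Y$.

\emph{Case II: the target is cornered at some time.} At the first such time, the slack is bounded below by a positive constant independent of $\kappa$. From then on, give coin $0$ to the robots that had $r_i\le\rho$ at that time. While the state is free, they do not move. Additional robots cannot create an escape step, so the target stays cornered. Unless it is already encapsulated, use Lemma~\ref{lem:route} to steer the other robots to the positions in the claim, sending any surplus to parking spots. This encapsulates the target.
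\end{proof}

\begin{theorem}\label{thm:random}
Consider a target that follows motion model 2. If
\begin{enumerate}
\item condition \eqref{eq:escape} holds, and
\item the ring satisfies (R1), (R2) or (R3),
\end{enumerate}
then for every $\lambda\in(0,\infty)$, Algorithm 1 with suitable gains solves the task.
\end{theorem}
\begin{proof}
Safety is Lemma~\ref{lem:safe}. Apply Lemma~\ref{lem:form} with $Y$ the parking spots. If the run has not ended, the target is now cruising at some $g_0\in E_g$.

Use the claim in that proof, and Lemma~\ref{lem:route} with no held robots. They give a path that brings $n_g$ robots to distance less than $R$ from $g_0$, and keeps all robots at distance more than $\rho$. Following it takes a bounded time $T$, and both inequalities hold with a uniform margin $\zeta\in(0,d)$.

With probability at least $(\zeta/2Td)^T$, each of the next $T$ cruising steps is shorter than $\zeta/2T$. This event is independent of the coins. If it occurs and the coins follow the path, the target keeps cruising and is encapsulated.
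\end{proof}

The next result does not need the target to slow down, or to be random at all.

\begin{theorem}\label{thm:pattern}
Consider a target that follows motion model 3. If
\begin{enumerate}
\item condition \eqref{eq:escape} holds, and
\item the ring satisfies (R3),
\end{enumerate}
then for every $\lambda\in(0,\infty)$, Algorithm 1 with suitable gains solves the task.
\end{theorem}
\begin{proof}
Safety is again Lemma~\ref{lem:safe}. Take a strip of $k$ rows in a square lattice of spacing $b'$ slightly above $b$. Let $Y$ consist of its first $n$ points, listed column by column and starting at $o$. Every point of $Y$ belongs to a run of $n_g$ consecutive points. Such a run has diameter at most
\[
b'\sqrt{k^2+(k-1)^2}<R-\rho .
\]
Suppose the robots form a translate of $Y$, up to $O(\kappa)$. If one of them has $r_i\le\rho$, then $n_g$ of them have $r_i\le R$. So the target cannot observe this formation without being encapsulated.

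Reach $Y$ by Lemma~\ref{lem:form}. Cover $E_g$ by $J$ disks of radius $\rho/2$ with centers in $E_g$. The segment from $o$ to any center has depth at least $D$, and $Y$ has diameter at most $2nb$. Hence, within a fixed time $T$, the formation can be translated so that its first robot reaches any chosen center and waits there.

Let $g^*$ be the position that the target would have after these $T$ steps if it observed no robot. By Assumption~\ref{as:know}, given the history, $g^*$ is independent of the coming coins. Some disk contains $g^*$ with probability at least $1/J$. Choose the coin rule for that disk. With probability at least $2^{-nT}/J$, the coins obey the rule and $g^*$ lies in the disk. Then the target is within $\rho$ of the formation at time $T$ or earlier, and is encapsulated.
\end{proof}

We turn to targets that do not avoid the robots. Here safety is the main difficulty. The dependence on $n$ disappears because a robot that enters the ring never leaves it, so the target can push fewer than $n_g$ robots before the run ends.

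\begin{theorem}\label{thm:adv}
There is a constant $C$, depending only on $n_g$, $r_r$, $a$, $B_r$ and $b_e$, with the following property. For each $\lambda\in(0,1)$ there is $\delta_0>0$, independent of $n$, $E$ and $R$, such that if
\begin{enumerate}
\item $R-R_0\ge C/(1-\lambda)$, and
\item $\delta\le\delta_0$,
\end{enumerate}
then Algorithm 2 with suitable gains solves the task for motion model 4, and hence for model 1. Safety holds even if the target observes every robot.
\end{theorem}
\begin{proof}
Call a robot an escort from the first time that $r_i\le R$, which is its \emph{entry}, and a searcher before that. Put
\[
\Lambda=\tfrac14W_r\big(\tfrac{a+b}2\big),\qquad H=\frac{7b}{1-\lambda}.
\]
Choose $\varepsilon_0>0$ with $b-4\varepsilon_0>a$ and $n_g^2W_r(b-4\varepsilon_0)\le\Lambda$. Take $C$ so large that $w\ge\max\{4b,b_e,bH/\varepsilon_0\}$; Step 3 enlarges it once more. We then choose a tolerance $\eta'$, followed by $m$, $\vartheta$ and $\delta_0$, with $6N\delta_0\le b$. The search constants come last, with $\varepsilon\le\varepsilon_0$.

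We prove the claims of Steps 1--3 together, by induction on time. Before $T_{\rm enc}$ there are then fewer than $n_g$ escorts. An escort with $r_i\le R-2b$ senses no searcher, so its probe steps have length at most $\delta$.

\smallskip\noindent\textbf{Step 1: Distance to the target.}
A new escort first executes line 2 of the algorithm. In each step the direction from an escort to the target changes by $O(\delta/w)$. For small $\delta_0$ the escort therefore decodes its previous slot correctly. Each slot is thus either $1$ or the successor of the previous one. Two runs of probes are separated by at least $Q$ other steps, so any $N$ consecutive steps contain at most $m$ probes.

Divide time into \emph{windows} of $N$ steps. Within a window, $r_i$ changes by at most $2N\delta$. Suppose $r_i\ge R-w$. For small $\vartheta$ and $\delta_0$, every step other than a probe lowers $r_i$ by at least $(\nu-\lambda)\delta$. A probe raises it by at most $2\delta$. Since $1-\nu\le(1-\lambda)/8$, a window spent in this region lowers $r_i$ by at least
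\begin{equation}\label{eq:radial}
N\delta\big(\nu(\nu-\lambda)-2(1-\nu)\big)\ge N\delta(1-\lambda)/2 .
\end{equation}
Likewise, a window spent in $r_i\le R_0+w$ raises $r_i$ by at least this amount. It follows that
\[
r_i\ge R_0+w-6N\delta\ge R_0+3w/4 .
\]
Line 2 always lowers $r_i$, so an escort keeps $r_i\le R$. By Assumption~\ref{as:room}, it is also safe from the boundary.

An escort's \emph{transit} lasts from its entry to the first window start with $r_i\le R-3b$. By \eqref{eq:radial}, a transit takes at most $H/\delta$ steps. Afterwards $r_i\le R-3b$ at all window starts, and $r_i<R-2b$ at all times.

Call a window \emph{irregular} if it contains an entry, or if some escort visits both sides of the radius $R-2b$ during it. A window of the second kind starts with $r_i$ within $2N\delta$ of that radius. By \eqref{eq:radial}, there are at most $n_g(q+2)$ irregular windows.

\smallskip\noindent\textbf{Step 2: Distances involving searchers.}
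Let $\Phi$ be the target-free potential of the current searchers. Removing a searcher does not increase it. An escort past its transit is more than $2b$ from every searcher, so Lemma~\ref{lem:safe} applies to each block that meets no transit. At most $n_g(H/\delta+2)$ blocks meet a transit. In each of them, searchers move by $O(h)$ and $\Phi$ rises by $O(h)$. For small $\kappa$ the total rise is at most $\ell$. Thus $\Phi\le3\ell$ at block starts. So the searchers stay safe from the boundary and at least $b-2\varepsilon_0$ apart, up to and including their entries.

Now let $i$ be an escort and $j$ a searcher, and put $y=x_j-x_i$. If $r_i\le R-2b$, their distance exceeds $b$ after the next step. Otherwise $i$ is in transit and moves by $\nu\delta\hat e$, where $\hat e=(g-x_i)/r_i$. From $r_j\ge r_i$ we get $y\cdot\hat e\le|y|^2/(2r_i)$. Therefore
\[
|y-\nu\delta\hat e|\ge|y|\Big(1-\frac{\delta}{2r_i}\Big)\ge|y|\Big(1-\frac\delta w\Big).
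\]
Over the whole transit, $\min\{|y|,b\}$ thus drops by at most $bH/w+O(\kappa H/\delta)\le2\varepsilon_0$. Hence $|y|\ge b-4\varepsilon_0>a$, up to and including the entry of $j$.

\smallskip\noindent\textbf{Step 3: Distances between escorts.}
Let $\Psi$ be the sum of $W_r(|x_i-x_j|)$ over pairs of escorts, and now put $F_i=-\nabla_{x_i}\Psi$. Let $K$ denote constants depending only on $n_g$, $r_r$, $a$ and $B_r$.

Consider a regular window. An escort outside the radius $R-2b$ executes line 2 throughout; put $A_i=0$ for it. An escort inside executes each slot once; put $A_i=A:=1/(q\bar z)$ for it. Lemma~\ref{lem:avg} applies to its $m$ probes, apart from the reading in slot $Q+1$, which affects the average by $O(1/m)$. Its drive directions are within $Q\vartheta$ of radial. So for large $m$, and then small $\vartheta$ and $\delta_0$,
\[
\big|\Delta x_i-N\delta\big(\nu G(x_i-g)+A_iF_i\big)\big|\le N\delta\eta' .
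\]
The derivative of $G$ has norm at most $2/w$ where $|y|\ge w/2$. By Step 1, two escorts within distance $b$ therefore have values of $G$ that differ by at most $2b/w$. Since $\Psi$ depends only on differences of positions, the common motion cancels and
\begin{equation}\label{eq:psi}
\Delta\Psi\le N\delta\Big(-\sum_iA_i|F_i|^2+\frac Kw+K\eta'\Big).
\end{equation}

Suppose $\Psi\ge\Lambda$. Then some pair, at distance $u\ge a$, has $W_r(u)\ge\Lambda/n_g^2$. On the compact set of such $u$ we have $f_r\ge f_0>0$. Link escorts at distance below $b$, and let $x_*$ be a member of this pair. Summing over the robots and the pairs of its component gives
\[
\sum_iF_i\cdot(x_i-x_*)=\sum_{\text{pairs}}uf_r(u)\ge af_0 .
\]
Hence $\max_i|F_i|\ge c_1:=af_0/(n_g^2b)$.

Choose $C$ and $\eta'$ so that
\[
\frac Kw+K\eta'\le\min\Big\{Ac_1^2,\ \frac{\Lambda}{n_gH}\Big\}.
\]
Since $q\le9/(1-\lambda)$, the right side is at least a constant times $1-\lambda$. So $C$ does not depend on $\lambda$.

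Initially $\Psi=0$. From the last window start at which $\Psi\le\Lambda$, the possible increases are as follows.
\begin{itemize}
\item New pairs add at most $n_g^2W_r(b-4\varepsilon_0)\le\Lambda$, by Step 2.
\item Motion in the first window and in the irregular windows adds at most $KqN\delta$. This is at most $\Lambda$ for small $\delta_0$.
\item Regular windows within transits add at most $\Lambda$ in total, by \eqref{eq:psi}.
\item In every other window all $A_i=A$, so $\Delta\Psi\le0$ by \eqref{eq:psi}.
\end{itemize}
Thus $\Psi\le4\Lambda$ at window starts, where escorts are therefore at least $(a+b)/2$ apart. Within a window they lose at most $2N\delta$, which is less than $(b-a)/2$ for small $\delta_0$. This completes the induction and proves safety. Assumption~\ref{as:know} has not been used.

\smallskip\noindent\textbf{Step 4: Encapsulation.}
Escorts stay in the ring. So it suffices to produce one new entry within a bounded time, with probability bounded away from zero. Wait $H/\delta$ steps, and then until the next block start. If no entry has occurred, no transit is in progress. Until the next entry, the searchers evolve in the target-free setting, and neither the escorts nor the target observe them.

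Cover $E_g$ by $J$ disks of radius $R/2$ with centers in $E_g$. Each center has depth above $b_e$ and is within $b$ of at most one parking spot. By Lemmas~\ref{lem:release} and \ref{lem:route}, a coin rule of fixed length $T$ brings one searcher within $O(\kappa)$ of any chosen center and parks the others.

Let $g^*$ be the target's position after $T$ steps in the system with the searchers deleted. Given the history, it is independent of their coins. Choose a disk that contains $g^*$ with probability at least $1/J$. The rule for that disk shows that an entry occurs within $T$ steps with probability at least $2^{-nT}/J$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $\lambda>1$, $n\ge n_g\ge2$ and $\delta<R_0$. For every ring there are an environment and an initial state, satisfying Assumptions~\ref{as:start} and \ref{as:room}, from which a target of model 1 violates safety before encapsulation with positive probability. This holds for every control law, even a centralized one with memory and exact positions.
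\end{theorem}
\begin{proof}
Fix $0<\zeta<\min\{(\lambda-1)\delta,R_0-\delta\}$ and put $T=\lceil2R/((\lambda-1)\delta-\zeta)\rceil$. Start with $r_1=2R$, and with the other robots dispersed beyond distance $R+(1+\lambda)\delta T$. Let $E$ be a disk about the target, so large that Assumptions~\ref{as:start} and \ref{as:room} hold and no target step is cancelled by time $T$. Only robot 1 can reach the ring by then, so the run cannot end.

Consider the step of length $\min\{\lambda\delta,r_1\}$ toward robot 1. At each time, the target's step is within $\zeta$ of it with conditional probability bounded away from zero. In that event
\[
r_1(t+1)\le\max\{r_1(t)-\lambda\delta,0\}+\delta+\zeta .
\]
If this happens $T$ times in a row, then $r_1(T)\le\delta+\zeta<R_0$.
\end{proof}

\section{Comparison of the Guarantees}\label{sec:compare}
\noindent\textbf{Effect of the sensors and the swarm size:}
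The table lists the admissible ratios. Ours depend on neither $p$ nor $n$. With three sensors, the earlier bounds for models 2 and 3 are below $0.65$ and $0.42$.

\begin{center}
\begin{tabular}{c|c|c}
Model & Bound in \cite{source} & This paper\\\hline
1 & $\lambda\le(n-\tilde n_0+1)^{-1}$ & all $\lambda<1$, no $\lambda>1$\\
2 & $\lambda\le\frac\pi2c_p$ at best & all $\lambda$\\
3 & $\lambda<c_p$ when cruising & all $\lambda$\\
4 & not stated & all $\lambda<1$, no $\lambda>1$
\end{tabular}
\end{center}

\noindent\textbf{Differences in the hypotheses:}
The two columns rest on different assumptions. We drop the upper bound on $\beta_r$ used in \cite{source}, and for escaping targets also the upper bound on $\delta$. On the other hand, \cite{source} allows several targets and arbitrary starts. We treat one target and a dispersed start, require the target's signal to cover the ring, and tune the search gains to $n$ and $E$.

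Theorems~\ref{thm:random} and \ref{thm:pattern} also need $\rho<R$, a ring condition, our convention for a cornered target, and a boundary clearance that grows linearly in $n$. Theorem~\ref{thm:adv} needs no more clearance than \cite{source}, but it needs a wide ring and short steps. For fixed physical speeds, short steps mean a high sampling rate.

\section{Conclusion}
Under the stated conditions on the start and the available room, the critical speed ratio for one target is infinite if the target escapes from nearby robots. If it need not avoid them and $n_g\ge2$, the critical ratio is exactly $1$. Three sensors suffice in both cases.

Our encapsulation times have exponential tails, but the constants come from rare coin sequences and are far too large for practical use. As in \cite{source}, encapsulation counts robots in the ring and does not force them to be evenly spread. Polynomial time bounds, noisy sensors, several targets, thin rings for model 4, and the case $\lambda=1$ remain open.

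\end{document}
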